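# ON MEGIDDO'S MONOTONICITY THEOREM FOR THE PARAMETRIC NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

The complementarity problem for $f(z)+q+tp$ is considered, where $f$ is continuously differentiable on the non-negative orthant and its Jacobian matrix has positive principal minors everywhere. A short proof is given of Megiddo's necessary and sufficient condition for the solution to be monotone in $t$ for every $p$. The proof rests on the classical inverse function theorem and needs no continuation theory for degenerate solutions. It also shows that, under this condition, the values $t\geq0$ which admit a solution form an interval. Megiddo's local theorems are proved separately, by elementary means and under their original hypotheses.

*Key words*: Nonlinear Complementarity, Parametric Solution, Strong Monotonicity, Uniform Monotonicity, P-matrix, Inverse Function Theorem.

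## 1. Introduction

We are concerned with the following two problems.

**Problem 1.1** (CP($h$)). *For a continuous $h:\mathbf R^n_+\to\mathbf R^n$, determine $z$ with*

$$z\geq0,\qquad h(z)\geq0,\qquad z^{\mathrm T}h(z)=0.$$

**Problem 1.2** (PCP($g$)). *For a continuous $g:\mathbf R^{n+1}_+\to\mathbf R^n$, determine the solutions of* CP$[g(\cdot\,;t)]$ *as $t\geq0$ varies.*

Maier [8] asked when the solution of a parametric linear problem grows with the parameter. Cottle [2] answered this for $g(z;t)=Mz+q+tp$, where $q\geq0$ and $M$ has positive principal minors. Monotonicity for every $p$ is called *strong*, and monotonicity for every $p$ and every $q\geq0$ is called *uniform*. Further results on monotone solutions, linear and nonlinear, are due to Megiddo [9], Kaneko [6], and Kalashnikov, Kalashnykova and Castillo-Pérez [5].

The theorem which concerns us most is [10, Theorem 4.1]. There Megiddo characterized strong monotonicity when $Mz$ is replaced by a continuously differentiable $f(z)$ whose Jacobian matrix has positive principal minors. The obstacle is degeneracy: where $z_i$ and $g_i$ both vanish, the solution may change its support and fail to be differentiable.

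Megiddo overcomes this in three stages. He proves an implicit function theorem for mappings that are smooth on each orthant, drawing on [11]. He then analyses the difference quotients of the resulting solution over all possible supports. Finally he passes from lower derivatives to monotonicity. Today the first two stages can be taken from the theory of Clarke [1], Robinson [15] and Kyparisis [7], but this only moves the work into those theorems. We know of no earlier proof of the nonlinear theorem which avoids these stages.

The proof in Section 4 uses none of them. Its idea is to let the parameter *decrease*. Starting from any solution, we freeze the support and follow the smooth curve given by the classical inverse function theorem. Under Megiddo's condition, as $t$ decreases the variables do not increase, and the slacks *divided by $t$* do not decrease. The curve therefore consists of solutions, whether or not the starting point is degenerate, and compactness finishes the proof.

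The conclusion is stronger than in [10], where monotonicity is asserted on each connected component of the domain of the solution. We find that there is only one component.

The sign computation in this proof is a pivoting identity familiar from the linear theory. There, the fact that Cottle's condition keeps the support from shrinking underlies both [2] and the $n$-step algorithm of Pang and Chandrasekaran [14]. Our contribution is the backward argument which makes this identity sufficient in the nonlinear case.

Section 3 gives short proofs of the local results of [10], so that all the theorems of that paper are covered. Its ideas are not new, and they are credited where they occur. **Section 4 does not depend on Section 3**, and may be read directly after Section 2.

## 2. Preliminaries

For $S\subset N=\{1,\dots,n\}$, we write $x^S$ for the subvector of $x$ and $A_S$ for the principal submatrix of $A$ indexed by $S$, with $\det A_\emptyset=1$. The support of $z\geq0$ is $\operatorname{supp}z=\{i: z_i>0\}$. Inequalities between vectors or matrices are read entrywise, and *monotone* means non-decreasing in every coordinate. Derivatives and neighbourhoods are taken relative to the domain in question.

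As in [10], one known fact serves to make "the solution" well defined in Section 4. Let $h$ be continuously differentiable on $\mathbf R^n_+$, with all principal minors of its Jacobian matrix positive everywhere. Then for $z\neq z'$ there is an $i$ with $(z_i-z_i')(h_i(z)-h_i(z'))>0$ (Gale and Nikaidô [3]; Moré and Rheinboldt [13]). For two solutions of CP($h$) all these products are non-positive, so CP($h$) has at most one solution [12].

The remaining notation, taken from [10, 11], is needed only in Section 3. Put

$$Q^S=\{x: x^S\geq0,\ x^{N\setminus S}\leq0\},\qquad G(x;t)=g(x^+;t)+x^-,$$

where $x_i^+=\max(x_i,0)$ and $x_i^-=\min(x_i,0)$. The zeros $x$ of $G(\cdot\,;t)$ correspond one-to-one to the solutions $z$ of CP$[g(\cdot\,;t)]$, by

$$z=x^+,\qquad x=z-g(z;t).\tag{2.1}$$

## 3. Continuation and local monotonicity of solutions

We begin with [10, Lemma 3.1]. The proof is Clarke's minimization argument [1], which on orthants needs no generalized derivatives. Its use of the linearity of the determinant in each column is also known; compare [4, Proposition 4.1].

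**Lemma 3.1.** *Let $U$ be a neighbourhood of $(x^0;t^0)$ in $\mathbf R^n\times\mathbf R^m_+$. Let $H:U\to\mathbf R^n$ have a continuously differentiable restriction $H_S$ to each set $U\cap(Q^S\times\mathbf R^m_+)$. Suppose that $H(x^0;t^0)=0$, and that $\det D_xH_S(x^0;t^0)>0$ whenever $x^0\in Q^S$.*

*Then on some neighbourhood $T$ of $t^0$ there is exactly one continuous function $x(t)$ with $x(t^0)=x^0$ and $H(x(t);t)=0$.*

**Proof.** Let $a_j^+$ and $a_j^-$ be the right and left derivatives of $H$ with respect to $x_j$ at $(x^0;t^0)$. They coincide if $x_j^0\neq0$. Each matrix with columns $a_1^\pm,\dots,a_n^\pm$ is thus one of the matrices in the hypothesis, and has positive determinant.

The determinant is linear in each column, so it stays positive when the $j$-th column ranges over the segment $[a_j^-,a_j^+]$ for every $j$. By compactness, the same holds for a sufficiently small closed $\varepsilon$-neighbourhood $C_j$ of this segment. Let $\mathcal A$ be the compact set of matrices whose $j$-th column lies in $C_j$ for every $j$. There is a $c>0$ with $|Av|\geq c|v|$ for all $A\in\mathcal A$ and all $v$.

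Choose a closed cube $B$ with centre $x^0$ and side $2\rho$, and a connected neighbourhood $T$ of $t^0$, so small that both one-sided derivatives with respect to $x_j$ lie in $C_j$ throughout $B\times T$, for every $j$. Shrink $T$ so that also $|H(x^0;t)|<c\rho/2$ on $T$.

For $x,x'\in B$, pass from $x'$ to $x$ one coordinate at a time and integrate. Since each $C_j$ is convex, we get $H(x;t)-H(x';t)=A(x-x')$ with $A\in\mathcal A$. Hence

$$|H(x;t)-H(x';t)|\geq c\,|x-x'|.\tag{3.1}$$

Fix $t\in T$. By (3.1), $|H(x;t)|>|H(x^0;t)|$ on the boundary of $B$. So $|H(\cdot\,;t)|^2$ attains its minimum over $B$ at an interior point $x(t)$. Let $r$ be the value of $H$ there, and let $b_j^\pm\in C_j$ be its one-sided derivatives. Minimality gives $r^{\mathrm T}b_j^-\leq0\leq r^{\mathrm T}b_j^+$, so each $C_j$ contains a vector orthogonal to $r$. These vectors are the columns of a nonsingular matrix, and therefore $r=0$.

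By (3.1), $x(t)$ is the only zero in $B$. Also $c|x(t)-x(s)|\leq|H(x(s);t)|\to0$ as $t\to s$, so $x(t)$ is continuous. Any other continuous solution through $x^0$ agrees with $x(t)$ on a closed subset of $T$. This subset is also open, because $x(t)$ is interior to $B$, so it is all of $T$. ∎

**Theorem 3.2** ([10, Theorem 3.2]). *Let $z^0$ solve* CP$[g(\cdot\,;t^0)]$, *and let the continuous mapping $g$ be continuously differentiable near $(z^0;t^0)$. Write $J=D_zg$, $\underline S=\operatorname{supp}z^0$ and $\bar S=\{i:g_i(z^0;t^0)=0\}$. Suppose that $\det J_S(z^0;t^0)>0$ whenever $\underline S\subset S\subset\bar S$.*

*Then on some neighbourhood of $t^0$, the problem* PCP($g$) *has exactly one continuous solution $z(t)$ with $z(t^0)=z^0$.*

**Proof.** The point $x^0=z^0-g(z^0;t^0)$ lies in $Q^S$ exactly when $\underline S\subset S\subset\bar S$. The $j$-th column of $D_xG_S$ is that of $J$ if $j\in S$, and is the $j$-th unit vector otherwise. Hence $\det D_xG_S=\det J_S$. Apply Lemma 3.1 to $G$ and use (2.1). ∎

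**Remark 3.3.** Both proofs use only that the determinants have a common non-zero sign.

For the solution just obtained, put $\underline S(t)=\operatorname{supp}z(t)$ and $\bar S(t)=\{i:g_i(z(t);t)=0\}$. For $t$ near $t^0$ we have $\underline S\subset\underline S(t)\subset\bar S(t)\subset\bar S$, and the vectors

$$d_S(t)=-J_S^{-1}(z(t);t)\,\Big(\frac{\partial g}{\partial t}(z(t);t)\Big)^S,\qquad \underline S\subset S\subset\bar S,$$

are defined and continuous. The next statement combines Theorems 3.4 and 3.5 of [10], and its proof condenses the reasoning given there.

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.2.*

(i) *If $d_S(t)\geq0$ for all $t$ near $t^0$ and all $S$ with $\underline S(t)\subset S\subset\bar S(t)$, then $z(t)$ is monotone near $t^0$. In particular, this holds if $d_S(t^0)>0$ whenever $\underline S\subset S\subset\bar S$.*

(ii) *If $z(t)$ is monotone near $t^0$, then $\operatorname{supp}z(t)$ is a fixed set $S^*$ for $t$ slightly above $t^0$, and $d_{S^*}(t^0)\geq0$. If moreover $t^0>0$, then $d_{\underline S}(t^0)\geq0$.*

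**Proof.** Let $t$ be near $t^0$, and let $t_k\to t$ with $t_k\neq t$ and $\operatorname{supp}z(t_k)=S$ for all $k$. By continuity, $\underline S(t)\subset S\subset\bar S(t)$. Thus $z^{N\setminus S}$ and $g^S$ vanish both at $t_k$ and at $t$. Integrating the derivative of $g^S$ along the segment between these two points gives

$$0=(J_S+o(1))\,(z(t_k)-z(t))^S+\big((\partial g/\partial t)^S+o(1)\big)(t_k-t).$$

Consequently,

$$(z(t_k)-z(t))^S/(t_k-t)\to d_S(t),\tag{3.2}$$

while the other coordinates of the quotient are zero.

(i) Every sequence has a subsequence along which the support is constant. By (3.2), the lower right derivative of each $z_i$ is therefore non-negative. For $\varepsilon>0$ and $a<b$ near $t^0$, the maximum of $z_i(t)+\varepsilon t$ over $[a,b]$ can then be attained only at $b$. Letting $\varepsilon\to0$ gives $z_i(a)\leq z_i(b)$.

(ii) The support grows with $t$, so it is constant slightly above $t^0$. Slightly below $t^0$ it equals $\underline S$, by monotonicity and continuity. Apply (3.2) on each side. ∎

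## 4. On strong and uniform monotonicity

Throughout this section $J(z)$ is the Jacobian matrix of $f$, and $h=f+q$. Given $p$, let $D_p$ be the set of $t\geq0$ for which CP$(h+tp)$ is solvable, and let $z(t)$ be the solution.

The equivalence of (i) and (ii) below is [10, Theorem 4.1]. The assumptions $f(0)=0$ and $q\geq0$ made there are not needed.

**Theorem 4.1.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuously differentiable, with all principal minors of $J(z)$ positive for every $z\geq0$. Let $q\in\mathbf R^n$. The following are equivalent.*

(i) *For every $p$, the solution $z(t)$ is monotone on each connected component of $D_p$.*

(ii) *For every $z\geq0$ and every $S\supset\operatorname{supp}z$,*

$$J_S^{-1}(z)\,h(z)^S\geq0.\tag{4.1}$$

(iii) *For every $p$, the set $D_p$ is an interval containing $0$, and $z(t)$ is monotone on it.*

**Proof.** Clearly (iii) implies (i). The other two implications use the same curve.

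Let $z^0$ solve CP$(h+t^0p)$ with $t^0>0$, and let $S=\operatorname{supp}z^0$. The non-negative vectors with support $S$ form an open subset of $\mathbf R^S$, and $J_S(z^0)$ is nonsingular. The classical inverse function theorem therefore gives a continuously differentiable curve $y(t)$, defined for $t$ near $t^0$, with

$$y(t^0)=z^0,\qquad\operatorname{supp}y(t)=S,\qquad h(y(t))^S=-tp^S.$$

(If $S$ is empty, take $y(t)=0$.) Put

$$w(t)=h(y(t))/t+p.$$

Then $w^S=0$, and $y(t)$ solves CP$(h+tp)$ exactly when $w(t)\geq0$.

Differentiation gives $tJy'=h+t^2w'$, with $J$ and $h$ evaluated at $y(t)$. Since $y'$ vanishes outside $S$, for every $R\supset S$ we have

$$t\,(y')^R=J_R^{-1}h^R+t^2J_R^{-1}(w')^R.$$

Taking $R=S$ yields

$$t\,(y')^S=J_S^{-1}h^S.\tag{4.2}$$

Next take $R=S\cup\{i\}$ with $i\notin S$, and read off coordinate $i$. Here $y_i'=0$, $(w')^S=0$, and $(J_R^{-1})_{ii}=\det J_S/\det J_R$. Hence

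$$t^2w_i'=-\frac{\det J_R}{\det J_S}\,\big(J_R^{-1}h^R\big)_i.\tag{4.3}$$

(a) *(ii) implies (iii).* By (4.1)–(4.3), $y'\geq0$ and $w'\leq0$ along the curve. So for $t$ slightly below $t^0$,

$$y(t)\leq z^0\qquad\text{and}\qquad w(t)\geq w(t^0)\geq0.$$

That is, *if $z^0$ is a solution for $t^0>0$, then for every slightly smaller $t$ there is a solution $y(t)\leq z^0$.*

Now let $b\in D_p$ and $0\leq a\leq b$. The set

$$K=\{(z,t):\ a\leq t\leq b,\ \ 0\leq z\leq z(b),\ \ z\text{ solves CP}(h+tp)\}$$

is compact and contains $(z(b),b)$. Choose $(z^0,t^0)\in K$ with $t^0$ least. If $t^0>a$, the statement in italics gives a point of $K$ with smaller $t$. Hence $t^0=a$, which means that $a\in D_p$ and $z(a)\leq z(b)$.

Finally, (4.1) with $z=0$ and $S=\{i\}$ gives $h_i(0)\geq0$ for every $i$. So $0\in D_p$.

(b) *(i) implies (ii).* Let $z^0\geq0$ have support $S$. Take $t^0=1$, $p^S=-h(z^0)^S$, and $p_i=1-h_i(z^0)$ for $i\notin S$. Then $z^0$ is a solution for $t^0$, and $w_i(1)=1$ for $i\notin S$. Hence $w(t)\geq0$, and so $y(t)=z(t)$, on an open interval about $1$. By (i), $y'(1)\geq0$. By (4.2), this is (4.1) at $z^0$ for $S=\operatorname{supp}z^0$.

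For a larger $S$, add $\varepsilon>0$ to the coordinates of $z^0$ in $S$, apply the case just proved, and let $\varepsilon\to0$. ∎

**Remark 4.2.** The direction of travel matters. For $t>t^0$ a coordinate of $w$ may become negative at once, and the solution may eventually escape to infinity. For example, with $n=1$, $f(z)=1-e^{-z}$, $q=0$ and $p=-1$, condition (4.1) holds and $D_p=[0,1)$. Neither difficulty arises as $t$ decreases.

The criterion for uniform monotonicity follows.

**Theorem 4.3** ([10, Theorem 4.3]). *Let $f$ be as in Theorem 4.1. The solution is monotone on each component of its domain for every $q\geq0$ and every $p$ if and only if*

$$J_S^{-1}(z)\geq0\qquad\text{and}\qquad J_S^{-1}(z)\,f(z)^S\geq0$$

*for every $z\geq0$ and every $S\supset\operatorname{supp}z$. In that case each of these domains is an interval.*

**Proof.** By Theorem 4.1, the property holds exactly when $J_S^{-1}(z)f(z)^S+J_S^{-1}(z)q^S\geq0$ for all such $z,S$ and all $q\geq0$. An affine function of $q$ is non-negative on the orthant exactly when its constant term and its coefficients are non-negative. The last assertion is Theorem 4.1(iii). ∎

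**Remark 4.4.** For $f(z)=Mz$, the left side of (4.1) is $M_S^{-1}q^S+z^S$. So (4.1) becomes Cottle's condition that $M_S^{-1}q^S\geq0$ for all $S$, and the argument above also proves the linear theorem [2, Theorem 1].
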